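\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\loss}{loss}
\newcommand\newpar[1]{\subsubsection*{#1}}
\newcommand\subpar[1]{\medskip\noindent\textbf{#1.} }
\allowdisplaybreaks

\begin{document}
\title{Stability Scores beyond GSP:\\ Tight Bounds for Linear Payment Rules under Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the coalitional stability of the Generalized Second Price (GSP) ad auction can be improved by a linear payment rule. Feldman, Meir and Tennenholtz showed that with $s$ slots, and with convex valuations and click-through rates, $O(s^{3/2})$ pairs of bidders can deviate from the Vickrey--Clarke--Groves (VCG) outcome in GSP, against $\Theta(s^2)$ in the VCG auction itself. We consider all auctions that rank by bid, charge each winner a nonnegative linear combination of the lower bids among the top $s+1$, and support the VCG outcome for all valuations. In this class, the optimal number of pairs that can deviate from that outcome, in the worst convex instance, is $\Theta(s\log\log s)$. If each price may use at most $t$ bids, the optimum is
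\[
\Theta\bigl(s^{1+1/(2^{t+1}-2)}+s\log\log s\bigr).
\]
Thus GSP is optimal for $t=1$, while a second bid already gives $s^{7/6}$. The same auctions are optimal, up to a constant factor, for every coalition size. The lower bounds hold even for linear valuations and click-through rates. They extend to a class of smooth monotone payment rules, but not to arbitrary rules.
\end{abstract}

\section{Introduction}
A designer who has settled on an outcome still faces a question: which mechanism should be used to reach it? Two mechanisms may produce the same allocation and the same payments in equilibrium, and yet leave very different opportunities for collusion.

Feldman, Meir and Tennenholtz~\cite{FMT} made such comparisons quantitative. The \emph{stability score} of an equilibrium lists, for each $r$, how many coalitions of size $r$ can deviate so that some member gains and none loses. Their main application is to ad auctions with $s$ slots. The lower equilibrium of GSP has the same outcome as the truthful equilibrium of VCG~\cite{EOS,Varian}. In VCG, however, $\binom{s+1}{2}$ pairs can deviate, whereas in GSP only $O(s^{3/2})$ can, provided that valuations and click-through rates (CTRs) are convex. For linear valuations and CTRs the latter bound is tight.

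This ranks two auctions, but it does not tell us how good the better one is. Both compute a price per click by averaging lower bids, and they are unstable for opposite reasons. In VCG a bidder has a small influence on every price above her, so she can help any higher bidder. In GSP she influences a single price, but so strongly that about $\sqrt s$ bidders would leave their slots to enjoy the discount. One may hope that an intermediate rule beats both, and perhaps leaves only $O(s)$ deviating pairs.

We show that intermediate rules do beat both, and that they come within a factor of $\log\log s$ of this target. We also show that no linear rule can remove this factor.

\subsection{Related work}
\newpar{Collusion in ad auctions}
The closest work is~\cite{FMT}, and we know of no later improvement on its $O(s^{3/2})$ bound by another payment rule. We take from it the model and three ideas: the deviation in which a bidder moves down to sit directly above her partner, the quadratic cost of this move under convexity, and the reduction of large coalitions to pairs. That paper also gives a randomized variant of VCG with no coalitional deviations, whose outcome approximates that of VCG. Our auctions are deterministic and reproduce the outcome exactly. Romano et al.~\cite{Romano} study a different aspect of collusion, namely how an agency should coordinate its clients' bids in GSP and VCG.

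\newpar{Alternative payment rules}
Babaioff and Roughgarden~\cite{BR} showed that a large class of rank-by-bid auctions shares the equilibrium guarantees of GSP. They measured the complexity of a rule by the dependencies between bids and prices, and proved that GSP is the simplest rule with an efficient equilibrium. The idea of optimizing over such a class, and of counting dependencies, is theirs. Our results show that the simplest rule is polynomially far from the most stable one, and they give the trade-off between the two goals. D\"utting, Fischer and Parkes~\cite{DFP} study a related trade-off between simplicity and expressiveness of the bids.

\newpar{Recursive block decompositions}
VCG payments are partial sums, and assembling partial sums from block totals is a standard technique in data structures~\cite{Fenwick,Yao}. Block sizes that grow by repeated squaring, and the resulting $\log\log$ depth, appear for example in Valiant's parallel algorithm for the maximum~\cite{Valiant}. Our construction borrows both ideas. The additional difficulty is that the stored numbers are bids, and must therefore be sorted for all valuations. This constraint is also the source of our lower bound.

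\subsection{Our contribution}
Section~\ref{sec:prelim} recalls the model. In Section~\ref{sec:linear} we define linear auctions and state the main result, Theorem~\ref{th:main}. Among linear auctions that always support the VCG outcome, it determines the best worst-case score of that outcome on convex instances, up to an absolute constant. It does so for every coalition size and every limit on the number of bids per price.

The upper bound is proved in Section~\ref{sec:block}, using a family of \emph{block auctions} whose first member is GSP. The lower bound is proved in Section~\ref{sec:lower}. It rests on a dichotomy that holds at every scale: either many prices depend on a bid at about that distance, or many bidders can offer large discounts. Section~\ref{sec:beyond} examines the roles of convexity and linearity. The central arguments appear in the text, and the remaining proofs are in the appendix.

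\section{Preliminaries}\label{sec:prelim}
\newpar{Ad auctions}
There are $s\ge4$ slots with CTRs $x_1>\dots>x_s>0$, and we set $x_{s+1}=0$. There are $n\ge 2s$ bidders with values per click $v_1>\dots>v_n\ge0$. Bidders $1,\dots,s$ are called \emph{winners}. Each bidder submits one bid, and slot $i$ goes to the $i$'th highest bidder; ties may be broken in any way. The utility of bidder $k$ in slot $i$ is $x_iv_k$ minus her total payment. We write
\[
d_j=x_{j-1}-x_j,\qquad \Delta_j=v_j-v_{j+1}.
\]
Logarithms are in base $2$, and all hidden constants are absolute.

In the \emph{VCG outcome}, winner $i$ gets slot $i$ and pays a total of $P_i=\sum_{j=i+1}^{s+1}d_jv_j$. Let $\loss(k,i)$ be the utility that winner $k$ gives up by taking slot $i$ at payment $P_i$, where $i=s+1$ stands for no slot and $P_{s+1}=0$. Then
\begin{equation}\label{eq:loss}
\loss(k,i)=\sum_{l=k+1}^{i}d_l(v_k-v_l)\quad(i\ge k),\qquad
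\loss(k,i)=\sum_{l=i+1}^{k}d_l(v_l-v_k)\quad(i<k).
\end{equation}
The loss is always nonnegative. It is positive for $i>k$, and zero for $i=k-1$.

An instance $(\mathbf x,\mathbf v)$ is \emph{convex} if $d_2\ge\dots\ge d_s$ and $\Delta_1\ge\dots\ge\Delta_s$. This includes all instances that are convex in the sense of~\cite{FMT}. It is \emph{$\kappa$-regular} if $d_i\le\kappa d_j$ and $\Delta_i\le\kappa\Delta_j$ for all $s/4< i,j\le s$. Linear CTRs and valuations are convex and $1$-regular. Power laws with fixed exponents are convex and $\kappa$-regular for a constant $\kappa$.

\newpar{Stability scores}
A coalition has a \emph{deviation} from a bid profile if its members can change their bids so that none of them loses and at least one gains. Following~\cite{FMT}, we count only \emph{potential} coalitions. A potential coalition of size $r\le s$ consists of $u\ge1$ winners and, if $u<r$, the bidders $s+1,\dots,s+r-u$. Their number is $M_r=\sum_{u=1}^r\binom su$. The score $\D_r$ is the number of those that have a deviation.

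\section{Linear Auctions}\label{sec:linear}
\subsection{Model and notations}
A \emph{linear auction} is given by coefficients $c_{ij}\ge0$ for $1\le i<j\le s+1$ (we set $c_{ij}=0$ for $j\le i$). They may depend on the CTRs, but not on the valuations. When the sorted bids are $b_1\ge b_2\ge\cdots$, the total payment for slot $i$ is $\sum_jc_{ij}b_j$. The auction has \emph{order} $t$ if every row of $C=(c_{ij})$ has at most $t$ nonzero entries. It is \emph{universal} if for every valuation vector the system
\begin{equation}\label{eq:system}
\sum_{j=i+1}^{s+1}c_{ij}b_j=P_i\qquad(1\le i\le s)
\end{equation}
has a solution with $b_2\ge\dots\ge b_{s+1}\ge0$. For example, GSP ($c_{i,i+1}=x_i$) is universal of order $1$, and VCG ($c_{ij}=d_j$) is universal of order $s$.

A \emph{VCG profile} is a strictly decreasing bid profile that satisfies~\eqref{eq:system}. In GSP this is the lower equilibrium. \emph{All scores in this paper are taken at a VCG profile}, and the bounds hold at every such profile. For $2\le j\le s$, the \emph{discount} of bidder $j$ is
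\[
\delta_j=c_{j-1,j}\,(b_j-b_{j+1}).
\]
This is the amount she can take off the payment for slot $j-1$ while keeping her own slot.

\begin{lemma}\label{lem:basic}
In a universal linear auction, $c_{j-1,j}>0$ for all $j$, so \eqref{eq:system} has a unique solution. It satisfies $\delta_j\ge d_j\Delta_j$ for $2\le j\le s$. VCG profiles exist, and each of them is a Nash equilibrium.
\end{lemma}
\begin{proof}
The vectors $(P_1,\dots,P_s)$ fill a set with nonempty interior. Hence the triangular $s\times s$ matrix $C$ is invertible, and $c_{j-1,j}>0$. The solution of~\eqref{eq:system} is linear in $\mathbf v$. By continuity, it is nonincreasing and nonnegative even when $\mathbf v$ has ties.

For $2\le m\le s+1$, let $\mathbf b^m$ be the solution for the \emph{step valuation}, in which bidders $1,\dots,m$ have value $1$ and the rest have value $0$. From~\eqref{eq:system} and back substitution,
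\begin{equation}\label{eq:step}
\sum_jc_{ij}b^m_j=x_i-x_m\ \ (i<m),\qquad b^m_m=\frac{d_m}{c_{m-1,m}},\qquad b^m_j=0\ \ (j>m).
\end{equation}
The solution for $\mathbf v$ is $\sum_{m=2}^s\Delta_m\mathbf b^m+v_{s+1}\mathbf b^{s+1}$. Therefore, for $2\le j\le s$,
\begin{equation}\label{eq:super}
b_j-b_{j+1}\ \ge\ \sum_{m=2}^s\Delta_m\,(b^m_j-b^m_{j+1}),
\end{equation}
and all terms on the right are nonnegative. The term $m=j$ gives $\delta_j\ge d_j\Delta_j>0$. Also $b_{s+1}=P_s/c_{s,s+1}>0$, so the solution extends to a VCG profile.

The equilibrium argument is standard. If a single bidder moves to slot $i$, the bids below her are at least $b_{i+1},b_{i+2},\dots$, rank by rank, so she pays at least $P_i$. A winner cannot gain, by~\eqref{eq:loss}. Any other bidder cannot gain, since $P_i\ge x_iv_{s+1}$.
\end{proof}

The deviations found in~\cite{FMT} for VCG and for GSP both have analogues here. We call two winners $k<j$ \emph{linked} if
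\[
\text{(i) } c_{kj}>0,\qquad\text{or}\qquad\text{(ii) }\loss(k,j-1)<\delta_j .
\]
In particular, neighbors are always linked.

\begin{lemma}\label{lem:linked}
In a universal linear auction, every coalition that contains a linked pair has a deviation.
\end{lemma}
\begin{proof}
Bidder $j$ lowers her bid to just above $b_{j+1}$. In case (i), bidder $k$ keeps her bid and pays less. In case (ii), she bids between $b_j$ and $b_{j-1}$ and gets slot $j-1$; her gain is arbitrarily close to $\delta_j-\loss(k,j-1)>0$. Nobody else changes her bid. No entry of the sorted bid vector increases, so no slot becomes more expensive. Every bidder $l\ne k$ either keeps her rank or is a winner who moves up by one slot. Since $\loss(l,l-1)=0$, she does not lose.
\end{proof}

\subsection{The optimal scores}
For an integer $t\ge1$, let
\[
\Phi_t(s)=s^{1/(2^{t+1}-2)}+\log\log s .
\]

\begin{theorem}\label{th:main}
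Fix the CTRs and an integer $t\ge1$.
\begin{enumerate}[(A)]
\item There is a universal linear auction of order $t$ such that, whenever the instance is convex,
\[
\D_r\le M_r\cdot O\!\left(\frac{r^2\,\Phi_t(s)}{s}\right)\qquad\text{for all }2\le r\le s.
\]
Its prices per click are weighted averages of lower bids, and it always has a VCG profile in which nobody bids above her value.
\item In every universal linear auction of order $t$, whenever the instance is $\kappa$-regular,
\[
\D_r\ge M_r\cdot\Omega\!\left(\min\left\{1,\frac{r^2\,\Phi_t(s)}{\kappa^2s}\right\}\right)\qquad\text{for all }2\le r\le s.
\]
\end{enumerate}
\end{theorem}

The two bounds match for linear CTRs and valuations, so the optimal worst-case number of deviating pairs on convex instances is $\Theta(s\,\Phi_t(s))$. Taking $t=s$ removes the restriction on the order. Table~\ref{tab} lists some values. Its last row is the coalition size at which a constant fraction of the potential coalitions can deviate. For GSP with linear CTRs and valuations, this size was placed in~\cite{FMT} between $s^{1/4}$ and $s^{1/3}$.

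\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|}
\hline
Bids per price & $1$ (GSP) & $2$ & $3$ & unrestricted\\ \hline
Deviating pairs & $s^{3/2}$ & $s^{7/6}$ & $s^{15/14}$ & $s\log\log s$\\ \hline
Critical coalition size & $s^{1/4}$ & $s^{5/12}$ & $s^{13/28}$ & $\sqrt{s/\log\log s}$\\ \hline
\end{tabular}
\caption{\label{tab}The best guarantees of universal linear auctions on convex instances, up to constant factors.}
\end{table}

\section{Block Auctions}\label{sec:block}
\subsection{Reducing a discount: an example}
Let $\mathbf x=(4,3,2,1)$ and $(v_2,\dots,v_5)=(4,3,2,1)$. In GSP the bids $b_2,\dots,b_5$ are $\frac52,2,\frac32,1$, and $\delta_2=2$. Now change the price per click of slot $2$ from $b_3$ to $\frac23b_3+\frac13b_4$. The bids that produce the VCG payments become $\frac52,\frac94,\frac32,1$. Bidder $2$ has less room to lower her bid, and $\delta_2$ drops to $1$. The other discounts are unchanged. In exchange, bidders $2$ and $4$ are now linked. Our construction repeats this exchange at several scales.

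\subsection{Merging blocks}
A \emph{block} is an interval of bidders $I=\{a,\dots,e\}\subseteq\{2,\dots,s+1\}$. Put $d(I)=\sum_{j\in I}d_j$ and $\bar v(I)=\sum_{j\in I}d_jv_j/d(I)$. We equip a block with coefficients $c_{ij}$ for $a-1\le i<j\le e$, and with bids $b_a,\dots,b_e$. A singleton $\{j\}$ has $c_{j-1,j}=d_j$ and $b_j=v_j$.

An upper block $U=\{a,\dots,h-1\}$ and a lower block $L=\{h,\dots,e\}$ are \emph{merged} as follows. The coefficients and bids of $L$ are kept. Let $c'$ and $b'$ be those of $U$, and let $\theta=d(L)/d(U\cup L)$. For $j\in U$ and $a-1\le i\le h-2$, set
\begin{equation}\label{eq:merge}
b_j=(1-\theta)b'_j+\theta b_h,\qquad
c_{ij}=\frac{c'_{ij}}{1-\theta},\qquad
c_{ih}=\frac{d(L)}{d(U)}\,(x_{a-1}-x_i).
\end{equation}
The other entries of these rows are zero. Thus the bids of $U$ are squeezed together, and the prices above them are corrected using the single bid $b_h$.

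A \emph{block auction} is obtained from the singletons by merging until only $\{2,\dots,s+1\}$ remains. Each $h\in\{3,\dots,s+1\}$ is the first bidder of the lower block in exactly one merge. We denote the two blocks of that merge by $U_h$ and $L_h$, and we put $U_2=\{1\}$.

\begin{lemma}\label{lem:block}
Every block auction is a universal linear auction with $\sum_jc_{ij}=x_i$. The bids defined above solve~\eqref{eq:system}, and satisfy $b_j\le v_j$ and $b_{s+1}=v_{s+1}$. Moreover, for $2\le j\le s$:
\begin{enumerate}[(a)]
\item $c_{ij}\le c_{j-1,j}$ for all $i$, and $c_{ij}>0$ only if $i\in U_j$;
\item $\delta_j=d_j\,\bigl(v_j-\bar v(L_{j+1})\bigr)$.
\end{enumerate}
\end{lemma}

So the upper block of a merge determines how many prices a bidder influences, and the lower block determines the size of a discount.

\subsection{Deviations in block auctions}
For $2\le j\le s$, let $\rho_j=|U_j|+\sqrt{2|L_{j+1}|}$. We call two winners $k<j$ \emph{close} if $j-k\le\rho_j$.

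\begin{lemma}\label{lem:close}
In a block auction on a convex instance, a set of winners that contains no close pair has no deviation.
\end{lemma}
\begin{proof}
Let the members be $j_1<\dots<j_r$, and call the other bidders outsiders. Consider a change of bids under which no member loses. By~\eqref{eq:loss} all members still get slots, say $q_1<\dots<q_r$. The outsiders fill the remaining ranks in their original order. We show by downward induction on $p$ that $q_p=j_p$, that this slot goes to bidder $j_p$, and that she pays at least $P_{j_p}$. It follows that nobody gains.

Assume the claim for all indices above $p$. Let $q=q_p$, and let $k\le j_p$ be the member in slot $q$. Consider a rank $l>q$.
\begin{itemize}
\item If $l>j_p$, the members occupy the same ranks in $\{l,\dots,n\}$ as before. Hence rank $l$ is still held by bidder $l$.
\item If $l\le j_p$, rank $l$ is held by an outsider, and the members occupy fewer ranks in $\{l,\dots,n\}$ than before. Hence this outsider was originally ranked above $l$, and her bid exceeds $b_l$.
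\end{itemize}
Neighbors are close, so each member $j=j_u$ with $u>p$ is directly above the outsider $j+1$, and bids at least $b_{j+1}$. By Lemma~\ref{lem:block}(a), the payment of $k$ is at least
\begin{equation}\label{eq:pay}
P_q-\sum_{u>p\,:\ q\in U_{j_u}}\delta_{j_u}.
\end{equation}
It is strictly larger if $q<j_p$, because $c_{q,q+1}>0$.

Suppose that some $j=j_u$ appears in this sum. Since $j_{u-1}$ and $j$ are not close,
\[
q\ \ge\ j-|U_j|\ >\ j_{u-1}+\sqrt{2|L_{j+1}|}.
\]
As $q<j_{p+1}$, this forces $u=p+1$. So the sum has one term, and $q-k>\sqrt{2|L_{j+1}|}$. By~\eqref{eq:loss}, convexity and Lemma~\ref{lem:block}(b),
\[
\loss(k,q)\ \ge\ d_j\Delta_j\frac{(q-k)^2}{2}\ >\ d_j\Delta_j|L_{j+1}|\ \ge\ d_j\bigl(v_j-\bar v(L_{j+1})\bigr)=\delta_j .
\]
Then $k$ loses, a contradiction. The sum in~\eqref{eq:pay} is therefore empty. Now $q<j_p$ is impossible, since $k$ would pay more than $P_q$. Also $q>k$ is impossible, since then $\loss(k,q)>0$. Hence $k\le j_p\le q\le k$, which completes the induction.
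\end{proof}

It remains to choose merges for which $\sum_j\rho_j$ is small.

\begin{proof}[Proof of Theorem~\ref{th:main}(A)]
Assume first that $t\le t_0=\lceil\log\log s\rceil$. Let $K=s^{1/(2^{t+1}-2)}$, and define
\[
K_l=\lceil 2^{1-l}K\rceil,\qquad w_0=1,\qquad w_{l+1}=(K_lw_l)^2 .
\]
By induction $w_l\ge4^lK^{2^{l+1}-2}$, so $w_t\ge s$. The blocks of \emph{level} $l$ are obtained by cutting $\{2,\dots,s+1\}$ into consecutive intervals of length $w_l$, the last of which may be shorter. These partitions are nested, since $w_l$ divides $w_{l+1}$. We build a block of level $l+1$ from its sub-blocks of level $l$. We start with the lowest one, and attach the others one at a time, each as the upper block of a merge.

By~\eqref{eq:merge}, a merge adds at most one nonzero entry to each row of the upper block, and none to its first row. Hence a row has one nonzero entry at level $1$, and gains at most one at each further level. The auction thus has order $t$. For $t=1$ it is GSP.

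Passing from level $l$ to level $l+1$ takes at most $\lceil s/w_l\rceil-1<s/w_l$ merges, each with $|U|\le w_l$ and $|L|\le w_{l+1}$. Since $\sum_{l<t}K_l\le4K+t$, the number of close pairs is at most
\[
\sum_{j=2}^s\rho_j\ \le\ 1+\sum_{l<t}\frac s{w_l}\Bigl(w_l+\sqrt2\,K_lw_l\Bigr)=O\bigl(s(K+t)\bigr)=O\bigl(s\,\Phi_t(s)\bigr).
\]
For $t>t_0$ we use the auction of order $t_0$. There $K\le2$, so there are $O(s\log\log s)$ close pairs.

A given pair lies in at most an $(r/s)^2$ fraction of the sets of $r$ winners. By Lemma~\ref{lem:close}, at most $\binom sr\cdot O(r^2\Phi_t(s)/s)$ of these sets have a deviation. There are $M_{r-1}$ other potential coalitions, and $M_{r-1}\le\frac{2r}sM_r$. Indeed, this is trivial for $r>s/2$, and otherwise $\binom s{u-1}\le\frac{2r}s\binom su$ for all $u\le r$. This proves the bound on $\D_r$. The remaining assertions follow from Lemma~\ref{lem:block}, with bidder $1$ and the bidders after $s+1$ bidding their values.
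\end{proof}

\section{A Lower Bound for Universal Linear Auctions}\label{sec:lower}
Fix a universal linear auction and a $\kappa$-regular instance. We may rescale $\mathbf v$, and also $\mathbf x$ together with $C$, so that
\[
1\le d_j\le\kappa\quad\text{and}\quad 1\le\Delta_j\le\kappa\qquad\text{for } s/4<j\le s.
\]
Let $Q$ consist of the $\lfloor s/4\rfloor$ consecutive slots starting at $\lfloor s/2\rfloor+1$.

\newpar{Pair deviations: missing scales force discounts}
For integers $1\le w<W$, we call slot $i$ \emph{$(w,W)$-free} if $c_{ij}=0$ whenever $w<j-i\le W$. A slot that is not free supplies a linked pair of type (i). The next lemma shows that free slots lead to large discounts, and hence to linked pairs of type (ii). The reason is that the nearby bids must then carry all the information about the next $W$ valuations.

\begin{lemma}\label{lem:key}
Let $W\le|Q|$, and let $i,i'\in Q$ be $(w,W)$-free slots with $w\le i'-i\le W/2-1$. Let $J=\{i+1,\dots,i'+w-1\}$. Then
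\[
\sum_{j\in J}\delta_j\ \ge\ \frac{W}{8\kappa^2}.
\]
\end{lemma}
\begin{proof}
Put $z=i+W$, so that $i'+w<z\le s$. Define
\[
\lambda=\sum_{l=i+1}^{i+w}c_{il},\qquad \lambda'=\sum_{l=i'+1}^{i'+w}c_{i'l},\qquad \varphi_j=\sum_{l=i+1}^{j}c_{il}\quad(j\in J).
\]
Both $\lambda$ and $\lambda'$ are positive. Let $i'<m\le z$. The vector $\mathbf b^m$ vanishes beyond position $z$, and both slots are free. So in rows $i$ and $i'$ of~\eqref{eq:step} only the first $w$ terms can be nonzero. Since $\mathbf b^m$ is nonincreasing,
\begin{equation}\label{eq:sandwich}
\lambda\, b^m_{i+w}\le x_i-x_m,\qquad \lambda'\,b^m_{i'+w}\le x_{i'}-x_m\le\lambda'\,b^m_{i'+1}.
\end{equation}

We first use the farthest step, $m=z$, to compare the two rows. As $b^z_{i+w}\ge b^z_{i'+1}$, \eqref{eq:sandwich} gives
\begin{equation}\label{eq:ratio}
\frac{\lambda}{\lambda'}\le\frac{x_i-x_z}{x_{i'}-x_z}.
\end{equation}

Next, every nearer step creates gaps between the bids in $J$. Summing by parts, and then using~\eqref{eq:sandwich} and~\eqref{eq:ratio},
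\begin{align*}
\sum_{j\in J}\varphi_j\,(b^m_j-b^m_{j+1})
&=\sum_{l=i+1}^{i+w}c_{il}\,(b^m_l-b^m_{i'+w})=x_i-x_m-\lambda\, b^m_{i'+w}\\
&\ge x_i-x_m-\frac{x_i-x_z}{x_{i'}-x_z}\,(x_{i'}-x_m)\\
&=(x_i-x_{i'})\,\frac{x_m-x_z}{x_{i'}-x_z}\ \ge\ (i'-i)\,\frac{z-m}{\kappa\,(z-i')}.
\end{align*}
We add these inequalities over $i'<m\le z$. By~\eqref{eq:super} and $\Delta_m\ge1$,
\begin{equation}\label{eq:gaps}
\sum_{j\in J}\varphi_j\,(b_j-b_{j+1})\ \ge\ (i'-i)\,\frac{z-i'-1}{2\kappa}\ \ge\ (i'-i)\,\frac W{4\kappa}.
\end{equation}

Finally, the auction cannot neutralize a gap by making $c_{j-1,j}$ small. For $j\in J$, apply~\eqref{eq:step} with $m=j$. Since $\mathbf b^j$ is nonincreasing,
\[
x_i-x_j=\sum_{l=i+1}^jc_{il}b^j_l\ \ge\ \varphi_j\,b^j_j=\frac{\varphi_j\,d_j}{c_{j-1,j}}.
\]
Here $d_j\ge1$ and $x_i-x_j\le\kappa(j-i)\le2\kappa(i'-i)$. Hence $\varphi_j\le2\kappa(i'-i)\,c_{j-1,j}$. Substituting this in~\eqref{eq:gaps} proves the lemma.
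\end{proof}

\newpar{Pair deviations: counting over all scales}
Let $H$ be the set of linked pairs $k<j$ with $j-k\le\sqrt s$. It contains the $s-1$ pairs of neighboring winners. The limit on the distance will be needed for larger coalitions.

\begin{lemma}\label{lem:density}
Suppose that at least a fraction $f>0$ of the slots in $Q$ are $(w,W)$-free, where $12w/f\le W\le|Q|$. Then
\[
|H|\ \ge\ \frac{f\,|Q|\,\sqrt W}{12\,\kappa^2\,w}.
\]
\end{lemma}
\begin{proof}
The hypothesis implies $s\ge48$. List the free slots of $Q$ in increasing order, and split the list into groups of $2w$, discarding the remainder. In each group let $i$ be the first slot and $i'$ the $(w+1)$'st. Then $i'-i\ge w$, and $i'+w-1$ is at most the last slot of the group. So the sets $J$ of different groups are disjoint. At most $2|Q|/W$ groups have $i'-i>W/2-1$. The number of groups to which Lemma~\ref{lem:key} applies is therefore at least
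\[
\frac{f|Q|}{2w}-1-\frac{2|Q|}W\ \ge\ \frac{f|Q|}{2w}-\frac{3|Q|}W\ \ge\ \frac{f|Q|}{4w}.
\]

Fix such a group. For $j\in J$, put $\delta'_j=\min\{\delta_j,W/(8\kappa^2)\}$ and $h_j=\lceil\sqrt{\delta'_j}/\kappa\rceil\le\sqrt s$. If $j-h_j\le k<j$, then $k>s/4$, and~\eqref{eq:loss} gives
\[
\loss(k,j-1)\le\kappa^2(j-1-k)^2\le\kappa^2(h_j-1)^2<\delta_j .
\]
Thus $j$ is the lower bidder of at least $h_j$ pairs in $H$. By Lemma~\ref{lem:key}, $\sum_{j\in J}\delta'_j\ge W/(8\kappa^2)$. So the group contributes at least
\[
\sum_{j\in J}h_j\ \ge\ \frac1\kappa\Bigl(\sum_{j\in J}\delta'_j\Bigr)^{1/2}\ \ge\ \frac{\sqrt W}{3\kappa^2}
\]
pairs. Multiplying by the number of groups proves the lemma.
\end{proof}

\begin{proposition}\label{prop:pairs}
For a universal linear auction of order $t$ on a $\kappa$-regular instance, $|H|=\Omega\bigl(s\,\Phi_t(s)/\kappa^2\bigr)$.
\end{proposition}
\begin{proof}
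Since $|H|\ge s-1$, we may assume that $s$ exceeds a large absolute constant. Given an integer $\tau\ge1$, let $E=2^{\tau+1}-2$ and $K=\lfloor s^{1/E}/12\rfloor$, and suppose that $K\ge3$. Define the scales
\[
w_0=1,\qquad w_{l+1}=(2^{l+1}Kw_l)^2 .
\]
By induction $w_l=4^{-l}(4K)^{2^{l+1}-2}$, so $w_\tau\le(4K)^E\le s/9\le|Q|$. For $0\le l<\tau$, let $f_l$ be the fraction of slots in $Q$ that are $(w_l,w_{l+1})$-free. Since $K\ge3$, we have $w_{l+1}\ge12\cdot2^{l+1}w_l$. Lemma~\ref{lem:density} with $f=2^{-(l+1)}$ then shows that
\begin{equation}\label{eq:dich}
\text{if } f_l\ge2^{-(l+1)}\text{ for some }l<\tau,\quad\text{then}\quad |H|\ge\frac{K|Q|}{12\kappa^2}.
\end{equation}
We use this twice, once for each term of $\Phi_t(s)$.

First take $\tau=t$. If $K<3$, then $s^{1/E}<36$ and the neighbors give $|H|=\Omega(s^{1+1/E})$. Otherwise, recall that $c_{i,i+1}>0$. So row $i$ has at most $t-1$ nonzero entries at distance greater than $1$, and these miss one of the $t$ disjoint ranges $(w_l,w_{l+1}]$. Thus $\sum_lf_l\ge1$, and the premise of~\eqref{eq:dich} holds. In both cases $|H|=\Omega(s^{1+1/(2^{t+1}-2)}/\kappa^2)$.

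Next take $\tau=\lfloor\frac12\log\log s\rfloor$. Then $E\le2\sqrt{\log s}$, so $K\ge\log\log s\ge3$ for large $s$. If the premise of~\eqref{eq:dich} holds, then $|H|=\Omega(s\log\log s/\kappa^2)$. Otherwise every $f_l$ is below $\frac12$. For each $l\le\tau-2$, at least half of the slots $i\in Q$ then have some $j$ with $c_{ij}>0$ and $w_l<j-i\le w_{l+1}$. These pairs are distinct. They lie in $H$, because $j\le s$ and $w_{\tau-1}\le\sqrt{w_\tau}\le\sqrt s$. Hence $|H|\ge(\tau-1)|Q|/2=\Omega(s\log\log s)$.
\end{proof}

\newpar{Larger coalitions}
Proposition~\ref{prop:pairs} and Lemma~\ref{lem:linked} prove Theorem~\ref{th:main}(B) for pairs. No winner belongs to more than $2\sqrt s$ pairs of $H$, so these pairs are well spread. A second moment calculation then shows that sufficiently many coalitions of every size contain one of them. It is given in Appendix~\ref{app:lower}.

\section{Beyond Convexity and Linearity}\label{sec:beyond}
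\subsection{Concave instances}
In GSP, all pairs can deviate when CTRs are concave and the gaps between valuations double at each step~\cite[Theorem~8]{FMT}. No other linear rule helps here, so Theorem~\ref{th:main}(A) needs some assumption on the instance.

\begin{proposition}\label{prop:concave}
Suppose that $d_2\le\dots\le d_s$ and that $\Delta_{j+1}\ge2\Delta_j$ for all $j<s$. Then in every universal linear auction, every pair of winners has a deviation.
\end{proposition}

\subsection{Nonlinear payments}
Suppose now that bids are positive, and that slot $i$ is charged $F_i(b_{i+1},\dots,b_{s+1})$. We call the auction \emph{smooth} if each $F_i$ is continuously differentiable and nondecreasing on the positive orthant, $\partial F_i/\partial b_{i+1}>0$ everywhere, and $F_i(1,\dots,1)=x_i$. For example, the price per click may be any weighted power mean of lower bids that gives positive weight to the next bid. The auction has order $t$ if each $F_i$ depends on at most $t$ arguments. Universality and VCG profiles are defined as before, with the equations $F_i(\mathbf b)=P_i$.

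\begin{proposition}\label{prop:smooth}
Consider a universal smooth auction of order $t$, and a $\kappa$-regular instance $(\mathbf x,\mathbf v)$. For all sufficiently small $\epsilon>0$, the bound of Theorem~\ref{th:main}(B) holds for the valuations $1+\epsilon v_1,\dots,1+\epsilon v_n$.
\end{proposition}

These valuations are linear if $\mathbf v$ is, so smooth rules cannot improve on Table~\ref{tab}. The lower bound does not extend to all payment rules, however.

\begin{proposition}\label{prop:floor}
There is a piecewise linear payment rule for which the lower equilibrium of GSP is always a Nash equilibrium with the VCG outcome, and has $\D_2<2s$ on convex instances.
\end{proposition}

This rule infers a valuation from two lower bids and uses it as a price floor. It is not monotone in the bids, and off the equilibrium it can charge a winner more per click than she bid.

\section{Discussion and future work}
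We used stability scores as an objective for auction design, and found the optimum for the VCG outcome over universal linear auctions on convex instances.

\subpar{Auctions} GSP is far more stable than VCG, but it is itself far from optimal. Allowing a second bid in each price removes two thirds of the excess exponent, with no change in allocation or revenue. These are asymptotic statements, and we have not optimized the constants. Note also that block auctions of order greater than one, like VCG, require the auctioneer to know the CTRs.

\subpar{Monotone rules} Propositions~\ref{prop:smooth} and~\ref{prop:floor} leave open the case of payment rules that are monotone but not smooth. We do not know whether such a rule can guarantee $O(s)$ deviating pairs on convex instances.

\subpar{Other outcomes} We required the VCG outcome exactly, and for all valuations. It would be interesting to know how the optimal score changes when a deterministic auction may give up a small fraction of the revenue, or only has to work for convex valuations.

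\appendix
\section{Appendix: Proofs of Section~\ref{sec:block}}
\begin{proof}[Proof of Lemma~\ref{lem:block}]
The coefficients in~\eqref{eq:merge} are nonnegative and depend only on the CTRs. We show by induction that every block $I=\{a,\dots,e\}$ has the following properties.
\begin{enumerate}[(1)]
\item For $a-1\le i<e$, we have $\sum_{j\in I}c_{ij}=x_i-x_e$ and $\sum_{j\in I}c_{ij}b_j=\sum_{j=i+1}^ed_jv_j$.
\item The only nonzero entry of row $a-1$ is $c_{a-1,a}=d(I)$.
\item $b_a>\dots>b_e$, and $b_j\le v_j$ for $j\in I$.
\item $c_{ij}\le c_{j-1,j}$ for all $i$ and $j$.
\end{enumerate}
Properties (1) and (2), applied to the first and last rows, imply
\begin{equation}\label{eq:ends}
b_a=\bar v(I),\qquad c_{e-1,e}=d_e,\qquad b_e=v_e .
\end{equation}

Singletons satisfy (1)--(4). Consider a merge of $U$ and $L$ as in~\eqref{eq:merge}. The rows of $L$ are unchanged. For a row $i$ of $U$, let $X=x_i-x_{h-1}$. Since $\frac\theta{1-\theta}=\frac{d(L)}{d(U)}$, we have $c_{ih}=d(L)-\frac{\theta}{1-\theta}X$. The row sum is therefore $\frac X{1-\theta}+c_{ih}=X+d(L)=x_i-x_e$. Using $b_h=\bar v(L)$,
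\[
\sum_jc_{ij}b_j=\sum_{j\in U}c'_{ij}b'_j+\frac{\theta X}{1-\theta}\,b_h+c_{ih}b_h
=\sum_{j=i+1}^{h-1}d_jv_j+d(L)\,\bar v(L).
\]
This proves (1). Property (2) holds because $c_{a-1,h}=0$ and $d(U)/(1-\theta)=d(U\cup L)$. For (3), every $j\in U$ has $b'_j\ge b'_{h-1}=v_{h-1}>\bar v(L)=b_h$. So $b_h<b_j<b'_j\le v_j$, and the order within $U$ is preserved. For (4), the columns of $U$ are only rescaled, and the new entries of column $h$ are at most $d(L)=c_{h-1,h}$.

For the final block $\{2,\dots,s+1\}$, properties (1) and (3) and equation~\eqref{eq:ends} give the first two sentences of the lemma.

Before the merge of $U_h$ and $L_h$, bidder $h$ is the first of her block, so column $h$ has the single entry $c_{h-1,h}$. That merge creates positive entries in rows $a,\dots,h-2$, and later merges can only rescale the column. Hence its support is $U_h$. The support of column $2$ is $\{1\}=U_2$. Together with (4), this proves (a).

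For (b), consider the merge with $h=j+1$. By~\eqref{eq:ends} and~\eqref{eq:merge}, right after it we have
\[
c_{j-1,j}=\frac{d_j}{1-\theta},\qquad b_j-b_{j+1}=(1-\theta)\bigl(v_j-\bar v(L_{j+1})\bigr).
\]
From then on $j$ and $j+1$ lie in the same block. A later merge either leaves both quantities unchanged, or divides the first and multiplies the second by the same number. Their product $\delta_j$ is preserved.
\end{proof}

\section{Appendix: Proofs of Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{th:main}(B)]
Let $R$ be a uniformly random set of $u\ge2$ winners, and let $X$ be the number of pairs of $H$ contained in $R$. Then
\[
\mu=\mathbb E X=|H|\,\frac{u(u-1)}{s(s-1)} .
\]
Since $|H|\ge s-1$, we have $\mu\ge u^2/(2s)$.

Condition on a given pair of $H$ lying in $R$. At most $4\sqrt s$ other pairs of $H$ meet it, and each of them lies in $R$ with probability $\frac{u-2}{s-2}\le\frac us$. A disjoint pair lies in $R$ with probability $\frac{(u-2)(u-3)}{(s-2)(s-3)}\le\frac{u(u-1)}{s(s-1)}$. Hence
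\[
\mathbb E X^2\le\mu\Bigl(1+\frac{4u}{\sqrt s}+\mu\Bigr)\le\mu\bigl(1+4\sqrt{2\mu}+\mu\bigr)\le4\mu(1+\mu).
\]
By the Cauchy--Schwarz inequality, $\Pr(X>0)\ge\mu^2/\mathbb E X^2\ge\frac18\min\{1,\mu\}$. If $u\ge\max\{2,r/2\}$, then Proposition~\ref{prop:pairs} gives $\mu=\Omega\bigl(r^2\Phi_t(s)/(\kappa^2s)\bigr)$.

A potential coalition of size $r$ is determined by its set of winners. At least half of these coalitions have $u\ge\max\{2,r/2\}$ winners. For $r=2$ this is the inequality $\binom s2\ge s$. For $r\ge3$ it follows from $\binom su\le\binom s{r-u}$, which holds for $1\le u<r/2$. By Lemma~\ref{lem:linked}, every coalition that contains a pair of $H$ has a deviation, and the bound follows.
\end{proof}

\section{Appendix: Proofs of Section~\ref{sec:beyond}}
\begin{proof}[Proof of Proposition~\ref{prop:concave}]
Let $k<j\le s$. By~\eqref{eq:loss}, the hypotheses and Lemma~\ref{lem:basic},
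\[
\loss(k,j-1)\le d_j\sum_{m=k}^{j-2}(j-1-m)\Delta_m
\le d_j\Delta_j\sum_{z=1}^{j-1-k}\frac z{2^{z+1}}<d_j\Delta_j\le\delta_j .
\]
So the pair is linked, and Lemma~\ref{lem:linked} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
The map $F=(F_1,\dots,F_s)$ is triangular, and $F_i$ is strictly increasing in $b_{i+1}$. So $F$ is injective. Its Jacobian $C$ at the all-ones vector $\mathbf 1$ is invertible and nonnegative, and has at most $t$ nonzero entries in each row.

Let $\mathbf y$ be any valuation vector, and let $P(\mathbf y)$ be its vector of VCG payments. Then $P(\mathbf 1+\epsilon\mathbf y)=F(\mathbf 1)+\epsilon P(\mathbf y)$. By the inverse function theorem, the unique bids $b_2,\dots,b_{s+1}$ that produce these payments are
\[
\mathbf 1+\epsilon\,C^{-1}P(\mathbf y)+o(\epsilon).
\]
They are nonincreasing by universality, and hence so is $C^{-1}P(\mathbf y)$. The last coordinate of this vector is $d_{s+1}y_{s+1}/c_{s,s+1}\ge0$. Thus $C$ is a universal linear auction of order $t$.

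Now take $\mathbf y=\mathbf v$. By Lemma~\ref{lem:basic}, the displayed bids are strictly decreasing for small $\epsilon$. Let $k<j$ be linked in the auction $C$ on the instance $(\mathbf x,\mathbf v)$. Perform the deviation of Lemma~\ref{lem:linked} in the smooth auction. As the new bid of $j$ approaches the next bid, the gain of $k$ approaches
\[
\epsilon\,c_{kj}(b_j-b_{j+1})+o(\epsilon)\quad\text{in case (i)},\qquad
\epsilon\bigl(\delta_j-\loss(k,j-1)\bigr)+o(\epsilon)\quad\text{in case (ii)},
\]
where $\mathbf b$, $\delta_j$ and $\loss$ refer to $C$ and $\mathbf v$. For small $\epsilon$ this is positive for all of the finitely many linked pairs. Since $F$ is monotone, no other bidder loses, exactly as in Lemma~\ref{lem:linked}. So every coalition that contains a linked pair has a deviation. The proof of Theorem~\ref{th:main}(B) counts only such coalitions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
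Let $G_i=x_ib_{i+1}$ be the GSP payment for slot $i$, with $G_{s+1}=0$. We charge $G_s$ for slot $s$. For $2\le j\le s$, the charge for slot $j-1$ is
\[
\max\Bigl\{G_{j-1},\ \ G_j+\frac{d_j}{d_{j+1}}\,(G_j-G_{j+1})\Bigr\}.
\]
The second term, the floor, depends only on the bids ranked below $j$. At the lower equilibrium of GSP it equals $P_j+d_jv_{j+1}=P_{j-1}-d_j\Delta_j$, so this profile still yields the VCG outcome. Payments are never lower than in GSP. Hence every deviation is also a deviation in GSP, and in particular the profile is a Nash equilibrium.

Suppose that winners $k<j$ have a deviation. The first step of the induction in Lemma~\ref{lem:close} does not use the hypothesis on close pairs. Applied to GSP, it shows that $j$ keeps her slot and does not gain, that $k$ stays above her, and that the ranks below $j$ are unchanged. So $k$ must gain. In a slot $q<j-1$ she would be directly above an outsider who bids at least $b_{q+1}$, and would not gain. She therefore takes slot $j-1$, where the floor limits her saving to $d_j\Delta_j$. If $k\le j-2$, then convexity gives $\loss(k,j-1)\ge d_{k+1}\Delta_k\ge d_j\Delta_j$, and again she does not gain.

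Thus only the $s-1$ pairs of neighboring winners, and the $s$ potential pairs that contain bidder $s+1$, can have a deviation.
\end{proof}

\end{document}
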